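\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cpc}{cap}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\En}{\mathcal{E}}

\begin{document}

\title{An energy criterion for consistent testing of random number generators with time-varying biases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
There are tests for random number generators that are consistent against all stationary ergodic deviations from randomness. The bias of a physical generator, however, may drift, and no test is consistent against all drifts. We ask which families of drifts can be tested. Let the bits be independent with biases $\theta a_1,\theta a_2,\dots$, where $\theta\in[0,1]$ and the unknown sequence $a$ lies in an arbitrary Borel subset of $[-1,1]^\infty$. Let $\theta_c$ be the amplitude above which a consistent test exists. Let $\theta_2$ be the amplitude above which every distribution on the family has infinite energy for the kernel $\prod_i(1+\theta^2a_ia_i')$. We prove that $\theta_2\le\theta_c\le\sqrt2\,\theta_2$, and that both constants are optimal. This extends Kakutani's criterion from one alternative to families of alternatives. It also shows that here the second moment method, with the best prior, never loses more than $\sqrt2$. Moments of order $p\downarrow1$ determine $\theta_c$ exactly. With another constant in place of $\sqrt2$, the bounds hold for time-varying Markov sources of a fixed order, with transition probabilities bounded away from zero, observed through symmetric noise. We also give bounds for finite samples. The tests are not claimed to be fast.
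\end{abstract}

\textbf{keywords:} randomness testing, random number generator, consistent test, non-stationary source, Kakutani's theorem, second moment method, reverse hypercontractivity.

\section{Introduction and the statement of the problem}

A statistical test for a random number generator (RNG) checks the hypothesis $H_0$ that the output bits are independent and equiprobable. Tests built from universal codes are consistent against all stationary ergodic alternatives \cite{r-opt}. B.~Ryabko \cite{r-cal} pointed out that this model leaves out common defects of physical generators, such as slow drifts and sudden changes of the probabilities. He described tests that detect some non-stationary deviations, see also \cite{r-bat}. He also noted that no test can handle all of them, because every sequence is the output of a point measure. This raises the following question: \emph{for which non-stationary alternatives does a consistent test exist?}

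General criteria of testability are available for stationary ergodic \cite{dr} and for i.i.d.\ \cite{ram} observations. For one known sequence of biases $a_1,a_2,\dots$, Kakutani's theorem \cite{kak} gives the condition $\sum a_i^2=\infty$. But the drift of a real generator is unknown, and a family of sources may be untestable even though each of its members is testable. The classical answer for a family is the Le Cam--Kraft criterion \cite{kraft}. It uses the total variation distance from $H_0$ to all mixtures of the alternatives, which can rarely be computed.

The usual substitute is the second moment method \cite{is}. One chooses a prior $w$ on the family. If the \emph{energy}
\begin{equation}\label{energy}
\sup_n\iint\prod_{i=1}^n(1+\theta^2a_ia_i')\,dw(a)\,dw(a')
\end{equation}
is finite, then no test is consistent against the biases $\theta a$. The method has been applied to hidden renewal processes \cite{hk,lpp}, hidden paths \cite{maze} and general combinatorial families \cite{comb}. In each problem a separate test has to be found before one knows how good the bound is.

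Several special results suggest that the method cannot be far off. In some Gaussian models the second moment bound and the best test differ asymptotically by a factor of $\sqrt2$ \cite{banks,pwb}. For directed polymers, the critical parameter vanishes if and only if the $L^2$ parameter does \cite{jl}. For general Gaussian shifts, a necessary condition for undetectability in terms of polynomial moments is given in \cite{sham}. We do not know of an earlier converse to the method that is valid for arbitrary families.

The purpose of this article is to prove such a converse. We show that if (\ref{energy}) is infinite for every prior on a Borel family, then a consistent test exists at every amplitude in $(\sqrt2\,\theta,1]$. The family needs no convexity, symmetry or smoothness, and $\sqrt2$ cannot be decreased. In particular, \emph{a family can be tested at every positive amplitude if and only if every prior has infinite energy at every positive amplitude.} The last statement also holds for time-varying Markov sources of a fixed order with transition probabilities bounded away from zero, if the amplitude is reduced by adding noise.

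For a finite sample the test is always obtained in the same way. One takes the likelihood ratio of the prior of least energy, squares it, and averages the result over random inversions of the observed bits. The analysis rests on a version of Borell's reverse hypercontractive inequality \cite{bor} in which one noise operator serves all the alternatives at once. Reverse hypercontractivity for general measures was developed in \cite{mos}. The idea of smoothing a test in order to apply it is due to \cite{lhv}, where it gives converse theorems.

The next part contains definitions and known facts. The third part proves the inequality for the noise operator. The fourth part deals with finite samples and the fifth with consistent tests. The sixth part contains examples, including those that show the constants to be optimal.

\section{Definitions and auxiliary results}

\subsection*{The model.}
We write bits as $\pm1$. A \emph{source} is a probability measure on $\Omega=\{-1,1\}^\infty$, and $\lambda$ is the uniform source, which corresponds to $H_0$. The set of all sources is compact and metrizable in the weak topology. We denote the mean of $f$ under $\mu$ by $\mu(f)$.

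For $\theta\in[0,1]$, let $y$ be obtained from $x$ by inverting each bit independently with probability $(1-\theta)/2$. Let $T_\theta f(x)$ be the mean of $f(y)$, and let $\nu_\theta$ be the law of $y$ when $x$ has law $\nu$. Then
$$\nu_\theta(f)=\nu(T_\theta f),\quad(\nu_\theta)_\rho=\nu_{\theta\rho},\quad\lambda_\theta=\lambda.$$
We call $\theta$ the \emph{amplitude}. We consider two compact classes of sources.
\begin{itemize}
\item $\mathcal I$ consists of all sources with independent bits. Such a source is identified with its sequence of biases $a_i=\nu(x_i)\in[-1,1]$. The biases of $\nu_\theta$ are $\theta a_i$. The class contains all point measures.
\item $\mathcal M_{k,\delta}$, where $k\ge1$ and $\delta>0$, consists of the sources for which the conditional probability of $x_i$ given $x_1\dots x_{i-1}$ is at least $\delta$ and depends on the past only through its last $k$ bits. The dependence on $i$ is arbitrary.
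\end{itemize}
Throughout, $H$ is a nonempty Borel subset of one of these classes. The alternative hypothesis is $H_\theta=\{\nu_\theta:\nu\in H\}$.

\subsection*{Statistical tests.}
A test assigns to each level $\alpha\in(0,1)$ and each $n$ a critical region in $\{-1,1\}^n$ of $\lambda$-probability at most $\alpha$. It is \emph{consistent} for a set of sources if, for every source in the set and every $\alpha$, with probability one $x_1\dots x_n$ is in the critical region for all large $n$. The p-value of a statistic $\tau$ on $\{-1,1\}^n$ is $\pi_\tau(x)=\lambda\{y:\tau(y)\ge\tau(x)\}$.

{\bf Claim.} A set of sources has a consistent test if and only if some Borel set $N$ with $\lambda(N)=0$ has probability one under all of them.

Indeed, given a test, let $N$ be the set of sequences that are eventually rejected at each level $1/j$. It is null by Fatou's lemma. Conversely, given $N$, take an open set $O_\alpha\supset N$ with $\lambda(O_\alpha)\le\alpha$, and reject when all continuations of the sample lie in $O_\alpha$.

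If $N$ serves for $H_\theta$ and $\theta'>\theta$, then $\{T_{\theta/\theta'}1_N=1\}$ serves for $H_{\theta'}$. So there is a threshold
$$\theta_c=\sup\{\theta\in[0,1]:H_\theta\text{ has no consistent test}\}.$$

\subsection*{Priors and their energy.}
A \emph{prior} is a Borel probability measure $w$ on $H$. Let $L_n=L_{n,\theta,w}$ be the density of the first $n$ bits of the mixture $\int\nu_\theta\,dw(\nu)$ with respect to $\lambda$. For $p>1$ the moment $\lambda(L_n^p)$ is continuous in $w$. By Jensen's inequality it is nondecreasing in $n$ and in $\theta$. We call $\sup_n\lambda(L_n^p)$ the \emph{$p$-energy} of $w$ at amplitude $\theta$, and we define
$$\theta_p=\sup\{\theta\in[0,1]:\text{some prior has finite $p$-energy}\}.$$
For $p=2$ we simply say \emph{energy}. In the class $\mathcal I$ it is given by (\ref{energy}). Expanding the product, we can also write it as
\begin{equation}\label{pars}
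\sum_{J}\theta^{2|J|}\Big(\int\prod_{i\in J}a_i\,dw(a)\Big)^2,
\end{equation}
where $J$ runs over the finite sets of positions.

For a fixed $n$ we use the least R\'enyi and Kullback--Leibler divergences
\begin{align*}
I_p(n,\theta)&=\inf_w\frac{\ln\lambda(L_n^p)}{p-1},\\
I_1(n,\theta)&=\inf_w\lambda(L_n\ln L_n).
\end{align*}
Jensen's inequality gives $I_1\le I_p$. It also gives $\lambda(L_n\ln(S/L_n))\le\ln\lambda(S)$ for any function $S>0$ of $n$ bits. Hence
\begin{equation}\label{gibbs}
\inf_{\nu\in H}\nu_\theta(\ln S)\le I_1(n,\theta)+\ln\lambda(S).
\end{equation}

\subsection*{Some known results.}
For $f>0$ put $\|f\|_{r,\mu}=\mu(f^r)^{1/r}$ if $r\ne0$, and $\|f\|_{0,\mu}=\exp\mu(\ln f)$. For $r<1$ this is a concave function of $f$. Let $x^i$ be $x$ with the $i$th bit inverted, and put
\begin{align*}
\Ent_\mu(h)&=\mu(h\ln h)-\mu(h)\ln\mu(h),\\
\Gamma_\mu(h)&=\sum_i\mu\Big(\big(\sqrt{h(x^i)}-\sqrt{h(x)}\big)^2\Big).
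\end{align*}
We will use the following facts, where $D$ is the Kullback--Leibler divergence.

(A) For a product of measures, $\Ent$ is at most the sum of the mean entropies over the factors. For independent bits with any biases, $\Ent_\mu\le\frac12\Gamma_\mu$ \cite[Chapters 4, 5]{blm}.

(B) If $c^{-1}\lambda\le\mu\le c\lambda$ on $\{-1,1\}^n$, then $\Ent_\mu\le\frac{c^2}2\Gamma_\mu$. This follows from (A) by the perturbation argument of \cite{hs}.

(C) For any $\mu$ on $\{-1,1\}^n$, $D(\mu_\rho\|\lambda)\le\rho^2D(\mu\|\lambda)$ \cite{ag}.

(D) Choquet's theorem \cite[Section 30]{kech}. Let $\cpc$ be a finite, nonnegative, monotone function on the subsets of a compact metric space. Suppose that it is continuous along increasing sequences of sets, and that its value on a compact set is the infimum of its values on open supersets. Then its value on a Borel set is the supremum of its values on compact subsets.

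\section{Adding noise to a non-stationary source}

For $\nu=\lambda$ the following inequality is Borell's \cite{bor}. We show that his constant is valid for all biases, although $T_\rho$ does not preserve the biased measure.

\begin{theorem}\label{t1}
For each of the classes $\mathcal I$ and $\mathcal M_{k,\delta}$ there is a constant $\gamma>0$ with the following property. Let $\nu$ belong to the class, $\theta\in[0,1]$, $\rho\in(0,1)$, $r<1$ and
$$1-q=(1-r)\rho^{1/\gamma}.$$
Then for every $n$ and every positive function $f$ of the first $n$ bits
\begin{equation}\label{rh}
\|T_\rho f\|_{r,\nu_\theta}\ge\|f\|_{q,\nu_{\rho\theta}}.
\end{equation}
For $\mathcal I$ one can take $\gamma=1/2$. For $\mathcal M_{k,\delta}$, $\gamma$ depends only on $k$ and $\delta$.
\end{theorem}

From now on $\gamma$ denotes this constant. If $q>0$, then (\ref{rh}) extends to $f\ge0$ by continuity.

{\it Proof of the theorem for $\mathcal I$.}
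Since $\nu_\theta\in\mathcal I$, we may take $\theta=1$. First let $n=1$, and let $a$ be the bias. By continuity we may assume that $|a|<1$ and $r,q\ne0$. By homogeneity and symmetry we may assume that $f(y)=e^{uy}$ with $u\ge0$. Let $F(u)$ and $G(u)$ be the logarithms of the left and right sides of (\ref{rh}). Then $F(0)=G(0)=0$ and
$$G'(u)=\tanh\big(qu+\artanh(\rho a)\big).$$
Let the pair $(X,Y)$ of bits have the law $P$ proportional to
$$(1+ax)(1+\rho xy)\,e^{uy}\,(T_\rho f(x))^{r-1},$$
and let $m(u)$ be the mean of $Y$. Differentiation gives $F'=m$, and $m(0)=\rho a$. The logarithmic derivative of the displayed weight in $u$ is $y-(1-r)\mathbb E[Y|X=x]$. Therefore
$$m'=\Var Y-(1-r)\Var\mathbb E[Y|X].$$
As $X$ takes two values, $\Var\mathbb E[Y|X]=\kappa^2\Var Y$, where $\kappa$ is the correlation coefficient of $X$ and $Y$.

Put $U=\sqrt{P_{++}P_{--}}$ and $V=\sqrt{P_{+-}P_{-+}}$. Factors that depend on $x$ alone or on $y$ alone cancel in $U/V$, so $U/V=(1+\rho)/(1-\rho)$. The coefficient $\kappa$ equals $U^2-V^2$ divided by the square root of the product of the four marginal probabilities. By the Cauchy--Schwarz inequality,
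$$(P_{++}+P_{+-})(P_{--}+P_{-+})\ge(U+V)^2,$$
and the same holds for the marginals of $Y$. This gives the classical bound by Yule's coefficient of colligation,
$$0\le\kappa\le\frac{U-V}{U+V}=\rho.$$
Hence $m'\ge q(1-m^2)$, that is, $(\artanh m)'\ge q$. So $F'\ge G'$ for $u\ge0$, and $F\ge G$.

For $n>1$ let $T'$ be the noise operator on the first $n-1$ bits. Let $g(y')$ be the $q$-norm of $f(y',\cdot)$ in the last bit, with respect to $\nu_\rho$. For fixed $x'=x_1\dots x_{n-1}$, the case of one bit and the concavity of the $q$-norm give
$$\|T_\rho f(x',\cdot)\|_{r,\nu}\ge\|T'f(x',\cdot)\|_{q,\nu_\rho}\ge T'g(x').$$
Take the $r$-norm in $x'$ and apply the induction hypothesis to $g$. This proves (\ref{rh}) for $\mathcal I$.

{\it Proof of the theorem for $\mathcal M_{k,\delta}$.}
We may assume that $n$ is a multiple of $k$. We first find constants $A$ and $C$, depending only on $k$ and $\delta$, such that every $\mu=\nu_\theta$ satisfies
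\begin{equation}\label{lsi}
\mu(x^i)\le A\mu(x),\qquad\Ent_\mu\le C\,\Gamma_\mu
\end{equation}
on $\{-1,1\}^n$. Logarithmic Sobolev inequalities for one-dimensional systems are well known \cite{zeg}. We give a proof because we need uniformity over time-varying sources.

\emph{Step 1: the case $\theta=1$.}
Inverting a bit changes at most $k+1$ conditional probabilities, so we can take $A=\delta^{-k-1}$.

Group the bits into consecutive words $X_1,\dots,X_{n/k}$ of length $k$. They form a Markov chain with transition probabilities at least $\sigma=\delta^k$. For all other integers $j$ let $X_j$ be a constant. Let $h>0$, $\nu(h)=1$ and $Q=h\nu$. Write $D(Y|Z)$ for the $Q$-mean of the divergence of the law of $Y$ given $Z$ under $Q$ from the same law under $\nu$. Put $d_j=D(X_j|X_{<j})$, so that $\sum_jd_j=\Ent_\nu(h)$.

Let $l=\lceil2/\sigma^3\rceil$. For an integer $b$ put $c=b+l$ and $J=\{b,\dots,c-1\}$. Under $\nu$, the law of $X_J$ given all the other words depends only on $X_{b-1}$ and $X_c$. So convexity of the divergence and the chain rule give
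\begin{align}
D(X_J|X_{J^c})&\ge D(X_J|X_{<b},X_c)\notag\\
&=\sum_{j=b}^cd_j-D(X_c|X_{<b}),\label{block}
\end{align}
where $J^c$ is the complement of $J$.

Let $t_j$ be the $L^2(Q)$-norm of the $\ell^1$-distance between the laws of $X_j$ given $X_{<b}$ under $Q$ and under $\nu$. Then $t_{b-1}=0$. A transition of $\nu$ contracts this distance by the factor $1-\sigma$. Together with Pinsker's inequality this gives $t_j\le(1-\sigma)t_{j-1}+\sqrt{2d_j}$. Bounding the divergence by the $\chi^2$-distance and using the Cauchy--Schwarz inequality, we get
$$D(X_c|X_{<b})\le\frac{t_c^2}{\sigma}\le\frac2{\sigma^2}\sum_{j\le c}(1-\sigma)^{c-j}d_j.$$
Now sum (\ref{block}) over all integers $b$:
$$\sum_JD(X_J|X_{J^c})\ge\Big(l+1-\frac2{\sigma^3}\Big)\sum_jd_j\ge\Ent_\nu(h).$$
Each term on the left is the $\nu$-mean of the entropy of $h$ under the conditional law of at most $kl$ bits. This law is within a factor $A^{kl}$ of the uniform one, so (B) applies to it. Every bit belongs to $l$ of the intervals $J$. Hence $\Ent_\nu\le C_0\Gamma_\nu$ with $C_0=lA^{2kl}/2$.

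\emph{Step 2: any $\theta$.}
The source $\nu_\theta$ is the law of the coordinatewise product $xz$, where $x$ has law $\nu$ and $z$ is an independent sequence of independent bits. The first inequality in (\ref{lsi}) survives averaging over $z$. Applying (A) and Step 1 to the function $h(xz)$ gives the second one with $C=C_0+1/2$.

\emph{Step 3: interpolation.}
We follow the semigroup method used in \cite{mos}, but let the measure move as well. Put $\gamma=(1+A)C/2$. For $0\le t\le\ln(1/\rho)$ put
$$\mu_t=\nu_{\theta e^{-t}},\quad g_t=T_{\rho e^t}f,\quad q_t=1-(1-r)e^{-t/\gamma}.$$
It suffices to show that the continuous function $\Psi(t)=\ln\|g_t\|_{q_t,\mu_t}$ does not increase. We omit the index $t$. The generator of $T_{e^{-t}}$ maps $g$ to $\frac12\sum_i(g(x^i)-g(x))$. So, for $q\ne0$,
$$\mu(g^q)\Psi'=\frac{1-q}{\gamma q^2}\Ent_\mu(g^q)-\frac12\sum_i\mu\big(B(g(x),g(x^i))\big),$$
where $B(u,v)=u^{q-1}(v-u)-(v^q-u^q)/q$. We have $B\ge0$, because $u^q/q$ is concave. By the Cauchy--Schwarz inequality,
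\begin{align*}
B(u,v)+B(v,u)&=(1-q)\int_u^vdy\int_u^vy^{q-2}\,dy\\
&\ge\frac{4(1-q)}{q^2}\big(v^{q/2}-u^{q/2}\big)^2.
\end{align*}
By (\ref{lsi}), exchanging the arguments of $B(g(x),g(x^i))$ multiplies its mean by at most $A$. So the subtracted term is at least
$$\frac{2(1-q)}{(1+A)q^2}\Gamma_\mu(g^q)\ge\frac{1-q}{\gamma q^2}\Ent_\mu(g^q).$$
Thus $\Psi'\le0$, and the theorem is proved.

\section{Tests for samples of a fixed length}

Fix $n$, $\theta$ and $p>1$. Consider the densities of the first $n$ bits of the sources in $H_\theta$. Let $L$ minimize $\lambda(L^p)$ over their closed convex hull, which is compact. Define the statistic
\begin{equation}\label{stat}
S=\frac{T_\rho(L^p)}{\lambda(L^p)}.
\end{equation}
Since $\lambda(S)=1$, the test that rejects $H_0$ when $S\ge1/\alpha$ has level $\alpha$, and $\pi_S\le1/S$.

\begin{theorem}\label{t2}
Let $r\le0$ and $\rho=(p(1-r))^{-\gamma}$, and suppose that $\theta'=\theta/\rho\le1$. Then for every $\nu\in H$
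$$\ln\|S\|_{r,\nu_{\theta'}}\ge I_p(n,\theta).$$
In particular, if $p^\gamma\theta\le1$, then
\begin{equation}\label{sand}
I_1(n,\theta)\le I_p(n,\theta)\le I_1(n,p^\gamma\theta).
\end{equation}
\end{theorem}

\begin{corollary}\label{c1}
Let $\En=\exp I_2(n,\theta)$ be the least energy of $n$ bits at amplitude $\theta$. The following statements about samples of length $n$ hold whenever the amplitudes in them are at most one.

i) At amplitude $\theta$, the worst-case power of any test of level $\alpha$ is at most $\alpha+\sqrt{\alpha(\En-1)}$.

ii) At amplitude $4^\gamma\theta$, some test has both error probabilities at most $\En^{-1/2}$ for all $\nu\in H$. At amplitude $8^\gamma K\theta$, where $K\ge1$, the bound is $\En^{-K^2/2}$.

iii) At amplitude $\theta$, any statistic has $\inf_\nu\nu_\theta(-\ln\pi_\tau)\le\ln\En+\ln(n+1)$. At amplitude $2^\gamma\theta$, some statistic has mean value of $-\ln\pi_\tau$ at least $\ln\En$ for all $\nu\in H$.
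\end{corollary}

So, for independent bits, the amplitude at which the least energy reaches $2$ determines the detection limit up to a factor that depends neither on the family nor on $n$, provided the amplitudes stay in $[0,1]$.

{\it Proof of the theorem.}
Let $W$ be the density of $\nu_\theta$, where $\nu\in H$. The derivative of $\lambda((L+t(W-L))^p)$ at $t=0$ is nonnegative. This means that
\begin{equation}\label{foc}
\nu_\theta(L^{p-1})\ge\lambda(L^p)\quad\text{for all }\nu\in H.
\end{equation}
Put $f=L^p/\lambda(L^p)$ and $q=1-1/p$. By (\ref{foc}), $\nu_\theta(f^q)\ge\lambda(L^p)^{1/p}$, and so $\ln\|f\|_{q,\nu_\theta}\ge I_p(n,\theta)$. As $1-q=(1-r)\rho^{1/\gamma}$, Theorem \ref{t1} gives the first statement. Taking $r=0$ and using (\ref{gibbs}), we obtain (\ref{sand}).

{\it Proof of the corollary.}
Let $p=2$.

i) For a critical region $R$, the worst-case power is at most $\lambda(L1_R)=\lambda(R)+\lambda((L-1)1_R)$. Now apply the Cauchy--Schwarz inequality.

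ii) For $r=-1$ the theorem gives $\nu_{\theta'}(1/S)\le1/\En$. Reject $H_0$ when $S\ge\sqrt\En$, and apply Markov's inequality to $S$ and to $1/S$. Next, by (C) and (\ref{sand}),
\begin{align*}
I_2(n,2^\gamma K\theta)&\ge I_1(n,2^\gamma K\theta)\\
&\ge K^2I_1(n,2^\gamma\theta)\ge K^2\ln\En.
\end{align*}
So the second bound follows from the first one applied at $2^\gamma K\theta$.

iii) Order the words by decreasing $\tau$. The $j$th word has p-value at least $j2^{-n}$. Hence $\lambda(1/\pi_\tau)\le n+1$, and we can use (\ref{gibbs}). The second statement is the case $r=0$ of the theorem.

{\bf Remark.} Consider a finite family of normal vectors with means $\theta a$ and identity covariance, tested against zero mean. Let $T_\rho$ be the Ornstein--Uhlenbeck operator. Then (\ref{rh}) with $\gamma=1/2$ is a translate of Borell's Gaussian inequality \cite{bor}, and (C) remains true. So Theorem \ref{t2} and parts i) and ii) of Corollary \ref{c1} hold with the same proofs. The kernel is now $\exp(\theta^2\langle a,a'\rangle)$, and the amplitudes are unrestricted. This covers the combinatorial testing problems of \cite{comb}.

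\section{Consistent tests for general families of deviations}

We now come to the main result.

\begin{theorem}\label{t3}
Let $H$ be a nonempty Borel subset of $\mathcal I$ or of $\mathcal M_{k,\delta}$, and let $p>1$.

i) If some prior has finite $p$-energy at amplitude $\theta$, then $H_\theta$ has no consistent test.

ii) If there is no such prior, then $H_{\theta'}$ has a consistent test whenever $p^\gamma\theta<\theta'\le1$.

Consequently $\theta_p\le\theta_c\le p^\gamma\theta_p$ and $\theta_c=\lim_{p\downarrow1}\theta_p$. For independent bits,
\begin{equation}\label{main}
\theta_2\le\theta_c\le\sqrt2\,\theta_2.
\end{equation}
\end{theorem}

In both classes, therefore, $\theta_c=0$ if and only if $\theta_2=0$. If $H$ is a single sequence of biases, the energy is $\prod(1+\theta^2a_i^2)$, and we recover Kakutani's condition.

Call $H$ \emph{effectively closed} if its complement is the union of a computably enumerable list of sets of sources, each defined by finitely many strict rational bounds on probabilities of words.

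\begin{corollary}\label{c2}
If $H$ is effectively closed and $\theta\in(\theta_c,1]$ is rational, then $H_\theta$ has a consistent test that is computable for rational levels.
\end{corollary}

The next statement concerns a drift that is itself a random process with an arbitrary known law $w$. For a fixed prior, the energy can become infinite before the mixture becomes singular \cite{lpp}. Conditioning on an event that involves only the drift always brings the ratio of the two thresholds down to at most $2^\gamma$.

\begin{corollary}\label{c3}
Suppose that $\int\nu_{\theta'}\,dw(\nu)$ is not singular with respect to $\lambda$, and let $0<\theta<2^{-\gamma}\theta'$. Then there is a Borel set $A$ with $w(A)>0$ such that $w(\cdot\,|A)$ has finite energy at amplitude $\theta$.
\end{corollary}

{\it Proof of the theorem.}
i) The martingale $L_n$ is bounded in $L^p(\lambda)$, so the mixture is absolutely continuous. Hence no null set has probability one under all the sources in $H_\theta$.

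ii) The set $H$ need not be compact, so $I_p(n,\theta)$ need not grow with $n$. We get around this with a capacity of the kind used in nonlinear potential theory \cite{mey}. Let $s=p/(p-1)$, and let $\|\cdot\|$ be the norm of $L^s(\lambda)$. Call $g:\Omega\to[0,\infty]$ \emph{admissible} for a set $A$ of sources if $g$ is lower semicontinuous and $\nu_\theta(g)\ge1$ for all $\nu\in A$. Put
$$\cpc(A)=\inf\{\|g\|:g\text{ is admissible for }A\}\le1.$$

Let us check the conditions of (D). Monotonicity is clear. If $g$ is admissible for $A$ and $0<\eta<1$, then $\{\nu:\nu_\theta(g)>1-\eta\}$ is an open superset of $A$, and $g/(1-\eta)$ is admissible for it. This gives the approximation by open sets.

Let $A_1\subset A_2\subset\cdots$ and $c=\sup_j\cpc(A_j)$. Choose $g_j$ admissible for $A_j$ with $\|g_j\|\le c+1/j$. The space $L^s(\lambda)$ is reflexive. By Mazur's lemma, there are finite convex combinations $\tilde g_j$ of $g_j,g_{j+1},\dots$ that converge in norm to some $\tilde g$ with $\|\tilde g\|\le c$. Each $\tilde g_j$ is admissible for $A_j$. Pass to a subsequence for which $\sum_j\|\tilde g_j-\tilde g\|<\eta$. Its pointwise supremum is admissible for $\bigcup A_j$ and is at most $\tilde g+\sum_j|\tilde g_j-\tilde g|$ almost everywhere. Hence $\cpc(\bigcup A_j)\le c+\eta$ for every $\eta>0$. So (D) applies.

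Let $H'\subset H$ be compact and nonempty. Let $M_n$ be the minimum of $\lambda(L_n^p)$ over the priors on $H'$. If $M_n\le M$ for all $n$, then the sets $\{w:\lambda(L_n^p)\le M\}$ of priors on $H'$ are nonempty, compact and nested. A common point of these sets has finite $p$-energy, contrary to the assumption. So $M_n\to\infty$. Let $L$ be the minimizing density. By (\ref{foc}), $L^{p-1}/M_n$ is admissible for $H'$, and its norm is $M_n^{-1/p}$. Thus $\cpc(H')=0$, and (D) gives $\cpc(H)=0$.

Add up functions that are admissible for $H$ and have norms at most $2^{-j}$, $j\ge1$. We obtain a lower semicontinuous $g$ with $\|g\|\le1$ and $\nu_\theta(g)=\infty$ for all $\nu\in H$. Put
$$f=1+g^s,\quad q=1/s=1-1/p,\quad\rho=\theta/\theta'.$$
Define $r$ by $1-q=(1-r)\rho^{1/\gamma}$. Since $\theta'>p^\gamma\theta$, we have $r<0$.

Being lower semicontinuous, $f$ is the increasing limit of finite positive functions $f_n$ of the first $n$ bits. For every $\nu\in H$, Theorem \ref{t1} and monotone convergence give
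$$\|T_\rho f_n\|_{r,\nu_{\theta'}}\ge\|f_n\|_{q,\nu_\theta}\to\infty.$$
As $r<0$, this means that $\nu_{\theta'}((T_\rho f_n)^r)\to0$. So the set $N=\{T_\rho f=\infty\}$ has probability one under every source in $H_{\theta'}$. On the other hand, $\lambda(T_\rho f)=\lambda(f)\le2$, so $\lambda(N)=0$. By the Claim, a consistent test exists.

{\it Proof of Corollary \ref{c2}.}
For each $j$, some open set of $\lambda$-measure less than $2^{-j}$ has probability one under every source in $H_\theta$. Since $H$ is compact, this open set contains a finite union $U_j$ of cylinders such that $\nu_\theta(U_j)>1-2^{-j}$ for all $\nu\in H$. For an effectively closed $H$ this condition is semidecidable, because the space of sources is effectively compact. So a set $U_j$ with these two bounds can be found by search.

Reject $x_1\dots x_n$ at level $\alpha$ if its cylinder lies in some $U_j$ with $j\le n$ and $2^{1-j}\le\alpha$. The level of this test is at most $\alpha$. It is consistent by the Borel--Cantelli lemma.

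{\it Proof of Corollary \ref{c3}.}
Suppose that there is no such $A$, and fix $\eta\in(0,1)$. The priors $w'\le w/\eta$ form a convex compact set. Each of them dominates a positive multiple of some $w(\cdot\,|A)$, so each has infinite energy. As above, the minimum $\En_n$ of $\lambda(L_n^2)$ over this set tends to infinity.

Let $L$ be the minimizing density. The argument for (\ref{foc}) gives $\int\nu_\theta(L)\,dw'\ge\En_n$ for all $w'\le w/\eta$. Hence the set $B=\{\nu:\nu_\theta(L)<\En_n\}$ has $w(B)<\eta$, since otherwise we could take $w'=w(\cdot\,|B)$.

Define $S$ by (\ref{stat}) with $p=2$ and $\rho=\theta/\theta'$. For $\nu\notin B$, Theorem \ref{t1} gives $\|S\|_{r,\nu_{\theta'}}\ge\En_n$ with a fixed $r<0$. So the event $S\ge\sqrt{\En_n}$ has probability at least $1-\eta-\En_n^{r/2}$ under the mixture, and at most $\En_n^{-1/2}$ under $\lambda$. Since $\eta$ is arbitrary, the mixture is singular, a contradiction.

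\section{Some non-stationary deviations from randomness}

In this part the bits are independent.

\subsection*{Faults at unknown times.}
Suppose that the bias equals $\theta$ on an unknown set $F$ of positions and zero elsewhere, where $F$ belongs to a Borel family. The energy is the mean of $(1+\theta^2)^{|F\cap F'|}$ for independent $F$ and $F'$ drawn from the prior. So $\theta_c>0$ if and only if, for some prior, $|F\cap F'|$ has a finite exponential moment. This is the property of exponential intersection tails \cite{bpp}, which was used in \cite{maze} to prove that a trail is undetectable. Theorem \ref{t3} shows that it is the only obstacle to detection at all amplitudes.

\subsection*{Linear generators with noise.}
Let $H$ be a closed subgroup of $\{-1,1\}^\infty$. Thus the generator obeys an arbitrary system of parity checks, and its output is observed through noise. Let $A_j$ be the number of sets $J$ of size $j$ such that $\prod_{i\in J}a_i=1$ on $H$. Each such set contributes $\theta^{2j}$ to (\ref{pars}) for every prior. For the Haar measure all other terms vanish. So the least energy is $\sum_jA_j\theta^{2j}$.

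Hence $\theta_2$ is the smaller of $1$ and the radius of convergence of this series, which we take to be zero if some $A_j$ is infinite. The numbers $A_j$ determine $\theta_c$ within the factor $\sqrt2$, however the checks overlap.

\subsection*{A decaying bias with rare changes of sign.}
Let $s>0$ and $0<t<1$. Let $H$ consist of the sequences $a_i=\pm i^{-s}$ that have, for every $n$, at most $n^t$ changes of sign among the first $n$ terms. If $t+4s\le2$, then a consistent test exists at every positive amplitude. Otherwise there is none, even for $\theta=1$.

To see this, fix $c>0$. For all large $N=2^j$, cut $(N,2N]$ into blocks whose common length $l$ is the power of two in $[cN^{1-t},2cN^{1-t})$.

Suppose that $t+4s\le2$. At most a fraction $4c$ of the blocks contain a change of sign. If $c$ is small, then for every $a\in H$ the average of $a_ia_{i'}$ over the pairs within blocks is at least a positive constant times $N^{-2s}$. There are $N(l-1)/2$ such pairs. By the Cauchy--Schwarz inequality, they contribute at least a constant times $\theta^4N^{2-t-4s}$ to (\ref{pars}). So every prior has infinite energy for every $\theta>0$.

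Suppose that $t+4s>2$. Give the blocks independent fair signs, and give the initial segment the plus sign. If $c$ is large, this is a prior on $H$. Each block multiplies the energy by at most $\cosh(lN^{-2s})\le\exp(l^2N^{-4s}/2)$. So the interval $(N,2N]$ adds $O(N^{2-t-4s})$ to the logarithm of the energy, and the energy is finite.

\subsection*{The constants cannot be improved.}
\begin{theorem}\label{t4}
There are two compact subsets of $\mathcal I$ with $\theta_2=1/2$, such that $\theta_c=1/2$ for the first and $\theta_c=1/\sqrt2$ for the second.
\end{theorem}

{\it Proof of the theorem.}
For the first set, split the positions into consecutive blocks, with $4^j$ blocks of length $j$ for each $j\ge1$. Let $H$ consist of all $a\in\{-1,1\}^\infty$ whose product over each block is $1$. This is a linear generator. Its least energy is $\prod_j(1+\theta^{2j})^{4^j}$, so $\theta_2=1/2$.

The products of the observed bits over the blocks are independent and have biases $\theta^j$, whichever $a\in H$ is used. For $\theta\ge1/2$ the squares of these biases have an infinite sum. Kakutani's theorem then gives one null set for all of $H_\theta$. So $\theta_c=1/2$.

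For the second set, split the positions into stages. Stage $j$ consists of $M_j=\lceil e^{j/4}\rceil$ blocks of length $j^3$. Let $H$ consist of the sequences that, in each stage $j$, equal $1/j$ on exactly one block and $0$ on the others. Averaging a prior over the permutations of the blocks in the first several stages does not increase the second moment for these stages. So the uniform prior has the least energy, which equals
$$\prod_j\Big(1+\frac{(1+\theta^2/j^2)^{j^3}-1}{M_j}\Big).$$
Since $(1+\theta^2/j^2)^{j^3}=\exp(\theta^2j+o(1))$, we get $\theta_2=1/2$.

Now let $\theta^2<1/2$, and choose $p\in(1,2]$ with $p\theta^2<1/2$. Under the uniform prior the stages are independent. The density $\Lambda_j$ of stage $j$ is the average of $M_j$ likelihood ratios. Under $\lambda$ these are independent copies of a variable $W$ with mean one and
$$\lambda(W^p)=\exp\big(p(p-1)\theta^2j/2+o(1)\big).$$
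For independent centered variables and $1\le p\le2$ one has $\mathbb E|\sum\xi_i|^p\le2\sum\mathbb E|\xi_i|^p$ \cite{vbe}. Hence
$$\lambda(|\Lambda_j-1|^p)=O\Big(e^{(p-1)(p\theta^2/2-1/4)j}\Big),$$
and $\sum_j\lambda(|\Lambda_j-1|)<\infty$. So the product of the $\Lambda_j$ converges in $L^1(\lambda)$, the mixture is absolutely continuous, and $H_\theta$ has no consistent test. Thus $\theta_c\ge1/\sqrt2$, and (\ref{main}) gives equality.

\section{Conclusion}

For independent bits with an arbitrary Borel family of drifts, the existence of a consistent test is governed by a quantity that involves only pairs of drifts. The energy decides exactly whether the family can be tested at all amplitudes, and it locates the threshold within the optimal factor $\sqrt2$. For time-varying Markov sources of a fixed order with transition probabilities bounded away from zero, it locates the threshold within a constant factor. So a proposed model of the defects of a physical RNG in one of these classes can be checked for testability before any test is designed.

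We have not determined what happens at the amplitude $\theta_c$ itself, nor the best constant for Markov sources. The statistic (\ref{stat}) may take exponential time to evaluate. It would be useful to know for which families a fast test reaches the same amplitudes.

\end{document}
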